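# A Short Proof of the Global Convergence of a Modified PRP Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zheng and Zhang showed that their modified Polak-Ribière-Polyak (MPRP) method with the Wolfe line search satisfies $\liminf\|g_k\|=0$, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short proof of this theorem with three features: (1) it is self-contained and keeps the original assumptions and parameter ranges; (2) it replaces the usual analysis of blocks of iterations by a one-step inequality for a potential function; (3) with a change of constants, it also proves the Gilbert-Nocedal theorem for methods with nonnegative parameters, sufficient descent and Property (\*).

*Keywords:* conjugate gradient method; Wolfe line search; global convergence; potential function

## 1. Introduction

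We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$. From a starting point $x_1$, a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. The step-size $\alpha_k\ge0$ is required to satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

with $0<\delta<\sigma<1$. The directions have the sufficient descent property if, for some $c>0$ and all $k$,

$$-g_k^Td_k\ge c\|g_k\|^2. \tag{1.6}$$

The Polak-Ribière-Polyak (PRP) method takes $\beta_k^{PRP}=g_k^Ty_{k-1}/\|g_{k-1}\|^2$. Powell [1] showed that it can fail on nonconvex functions. Gilbert and Nocedal [2] proved convergence, under (1.4)–(1.6) and Assumption 2.3 below, for methods whose parameters are nonnegative and have their Property (\*). This class includes the choice $\max\{0,\beta_k^{PRP}\}$.

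Zhang, Zheng and Zhang [3] introduced the MPRP parameter

$$\beta_k^{MPRP}=\frac{\mu_1N_k}{\mu_2|g_k^Td_{k-1}|+\mu_3\|g_{k-1}\|^2},\qquad N_k=\|g_k\|^2-\frac{|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2}\,g_k^Tg_{k-1}, \tag{1.7}$$

where $\mu_1>0$, $\mu_2>2\mu_1$ and $\mu_3>0$. (The displays of this formula in our copy of [3] disagree with one another, and (1.11) there omits $\mu_3$. We use the reading that agrees with the nonnegativity claim, Theorem 2.1 and Lemma 3.2 of [3]. The numerator enters our proof only through the bounds (2.1).)

The main result of [3], Theorem 3.5, is the global convergence of this method. Its proof follows [2]. If the gradients stay away from zero, then the changes in the unit directions $u_k=d_k/\|d_k\|$ are square summable, and there are long blocks of iterations in which at least half of the steps are large. Such a block cannot fit in the level set.

The shortest earlier argument of this kind that we know is that of Hager and Zhang [4], given for their own method. They bound the parameter by a multiple of $\|s_k\|$, and they replace the counting of large steps by an estimate for products of parameters. They still need square summability, blocks of a suitable length, and an expansion of the recurrence for $\|d_k\|^2$.

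We avoid all three by considering

$$\Phi_k=\ln\|d_k\|-K\,x_k^Tu_k \tag{1.8}$$

for a suitable constant $K>0$. If the method fails to converge, then $\|d_k\|\to\infty$. Up to vanishing errors, one iteration then raises $\ln\|d_k\|$ by at most $K\|s_k\|-1$ and raises $Kx_k^Tu_k$ by $K\|s_k\|$. The step length cancels, so $\Phi_k\to-\infty$, which is impossible for bounded iterates.

The estimates that lead up to this cancellation are known. The use of the Wolfe conditions goes back to Wolfe [5] and Zoutendijk [6], the bound on $\|u_{k+1}-u_k\|$ is from [2], and a bound of the form $\beta_{k+1}\le K\|s_k\|$ is used in [4]. We prove each of them where it is needed. Our contribution is the potential (1.8), which we have not seen in earlier work.

Section 2 gives the descent property, the algorithm and the assumptions. Section 3 proves the convergence theorem, and Section 4 compares the proof with the earlier ones.

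## 2. Preliminaries and Algorithm

The method stops if a gradient vanishes, so we suppose that $g_k\ne0$ for every $k$. We begin with two facts that do not depend on the line search. The second is Theorem 2.1 of [3].

**Theorem 2.1** *Let $\beta_k=\beta_k^{MPRP}$ in (1.2) and (1.3). Then, for all $k\ge2$,*

$$0\le N_k\le2\min\{\|g_k\|^2,\ \|y_{k-1}\|^2\}. \tag{2.1}$$

*Moreover, (1.6) holds with $c=1-2\mu_1/\mu_2>0$. In particular, $\beta_k\ge0$ and $d_k\ne0$.*

**Proof** The Cauchy-Schwarz inequality gives $0\le N_k\le2\|g_k\|^2$. If $g_k^Tg_{k-1}<0$, then $\|g_k\|\le\|y_{k-1}\|$. If $g_k^Tg_{k-1}\ge0$, then $N_k$ is the squared distance from $g_k$ to the line spanned by $g_{k-1}$, so $N_k\le\|y_{k-1}\|^2$. Thus (2.1) holds in both cases.

Inequality (1.6) is clear for $k=1$. For $k\ge2$, (1.7) and (2.1) give

$$-g_k^Td_k\ge\|g_k\|^2-\beta_k|g_k^Td_{k-1}|\ge\|g_k\|^2-\frac{\mu_1}{\mu_2}N_k\ge c\|g_k\|^2.\qquad\square$$

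With stopping tolerance zero, the method of [3] is the following.

**Algorithm 2.2**

- **Step 1:** Choose $x_1\in\mathbb R^n$, and put $d_1=-g_1$ and $k=1$. Stop if $g_1=0$.
- **Step 2:** Find $\alpha_k\ge0$ satisfying (1.4) and (1.5).
- **Step 3:** Compute $x_{k+1}$ from (1.2). Stop if $g_{k+1}=0$.
- **Step 4:** Compute $\beta_{k+1}$ from (1.7) and $d_{k+1}$ from (1.3).
- **Step 5:** Increase $k$ by one and return to Step 2.

Our hypotheses on $f$ are those of [3].

**Assumption 2.3** (i) The set $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_1)\}$ is bounded. (ii) There is a constant $L>0$ such that, for all $x,x'$ in a neighborhood of $\Omega$,

$$\|g(x)-g(x')\|\le L\|x-x'\|. \tag{2.2}$$

By (1.4) and (1.6), the values $f(x_k)$ are nonincreasing, so the iterates stay in the compact set $\Omega$. Hence $f(x_k)$ converges, and there are constants $\xi,\gamma'>0$ with

$$\|x_k\|\le\xi,\qquad\|g_k\|\le\gamma'\qquad\text{for all }k. \tag{2.3}$$

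## 3. Convergence analysis

We now prove Theorem 3.5 of [3].

**Theorem 3.1** *Let Assumption 2.3 hold, and let $\mu_1>0$, $\mu_2>2\mu_1$, $\mu_3>0$ and $0<\delta<\sigma<1$. Then Algorithm 2.2 either stops at a stationary point or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.1}$$

**Proof** Otherwise there is $\gamma>0$ such that $\|g_k\|\ge\gamma$ for all $k$, and then $-g_k^Td_k\ge c\gamma^2$ by Theorem 2.1. From (1.4), and from (1.5) and (2.2), we obtain

$$\delta c\gamma^2\alpha_k\le f(x_k)-f(x_{k+1}),\qquad(1-\sigma)c\gamma^2\le y_k^Td_k\le L\alpha_k\|d_k\|^2.$$

The first relation gives $\alpha_k\to0$, and the second then gives

$$\|d_k\|\to\infty. \tag{3.2}$$

By (1.7), (2.1), (2.2) and $\|s_k\|\le2\xi$,

$$0\le\beta_{k+1}\le\frac{2\mu_1\|y_k\|^2}{\mu_3\gamma^2}\le K\|s_k\|,\qquad\text{where }K=\frac{4\mu_1L^2\xi}{\mu_3\gamma^2}. \tag{3.3}$$

Since $\ln t\le t-1$ for $t>0$, and $\|d_{k+1}\|\le\beta_{k+1}\|d_k\|+\gamma'$, it follows that

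$$\ln\|d_{k+1}\|-\ln\|d_k\|\le\frac{\|d_{k+1}\|}{\|d_k\|}-1\le K\|s_k\|-1+\frac{\gamma'}{\|d_k\|}. \tag{3.4}$$

Next put $u_k=d_k/\|d_k\|$ and write (1.3) as

$$\|d_{k+1}\|(u_{k+1}-u_k)=-g_{k+1}+\bigl(\|\beta_{k+1}d_k\|-\|d_{k+1}\|\bigr)u_k,$$

where we have used $\beta_{k+1}\ge0$. By the triangle inequality, the coefficient of $u_k$ on the right has absolute value at most $\|g_{k+1}\|$. Hence $\|u_{k+1}-u_k\|\le2\gamma'/\|d_{k+1}\|$. As $s_k=\|s_k\|u_k$, this yields

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\|s_k\|+x_{k+1}^T(u_{k+1}-u_k)\ge\|s_k\|-\frac{2\xi\gamma'}{\|d_{k+1}\|}. \tag{3.5}$$

Subtract $K$ times (3.5) from (3.4). For $\Phi_k=\ln\|d_k\|-Kx_k^Tu_k$, the result is

$$\Phi_{k+1}-\Phi_k\le-1+\frac{\gamma'}{\|d_k\|}+\frac{2K\xi\gamma'}{\|d_{k+1}\|}. \tag{3.6}$$

By (3.2) the right side tends to $-1$, so $\Phi_k\to-\infty$. But $\Phi_k\ge\ln\|d_k\|-K\xi\to+\infty$. This contradiction proves (3.1). $\square$

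Strong Wolfe steps satisfy (1.4) and (1.5), so the theorem covers them as well.

**Remark 3.2** The same argument proves the general theorem of Gilbert and Nocedal [2]: under Assumption 2.3, every method (1.2)–(1.6) with $\beta_k\ge0$ and Property (\*) satisfies (3.1). Property (\*) means that, whenever $0<\gamma\le\|g_k\|\le\gamma'$ for all $k$, there are $b>1$ and $\lambda>0$ such that $|\beta_{k+1}|\le b$ for all $k$, and $|\beta_{k+1}|\le1/(2b)$ if $\|s_k\|\le\lambda$. These conditions give

$$0\le\beta_{k+1}\le\tfrac12+K\|s_k\|,\qquad K=b/\lambda.$$

Using this bound in place of (3.3) changes $-1$ to $-\tfrac12$ on the right sides of (3.4) and (3.6), and the contradiction follows as before.

## 4. Comparison of the proofs

Since the algorithm is unchanged, we refer to [3] for numerical experiments. Table 1 shows what each proof requires once sufficient descent is known and the gradients are supposed to stay away from zero.

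Table 1. Ingredients of the three arguments

| Ingredient | Argument of [2], used in [3] | Argument of [4] | Section 3 |
|---|---|---|---|
| Consequence of the line search | $\sum\lVert d_k\rVert^{-2}<\infty$ | $\sum\lVert d_k\rVert^{-2}<\infty$ | $\lVert d_k\rVert\to\infty$ |
| Change of direction | square summable | square summable | tends to zero |
| Use of the bounded level set | choice of a block length and a tail index, then Cauchy-Schwarz on a block | the same | $x_k^Tu_k$ is bounded and satisfies (3.5) |
| Growth of $\lVert d_k\rVert$ | expanded recurrence, with large steps counted in each block | expanded recurrence, with products estimated on each block | $\ln t\le t-1$ for one step |

Most of the work in the earlier proofs lies in the last two rows. In [3], the square summability and the counting of large steps are quoted without proof as Lemmas 3.3 and 3.4. The proof of Theorem 3.1 needs neither lemma, and each of its estimates involves only two consecutive iterations.
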